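\documentclass[aps,prx,twocolumn]{revtex4}

\usepackage{amssymb,amsthm,amsmath}
\usepackage{algorithm}
\usepackage{algpseudocode}
\algtext*{EndWhile}

\newcommand{\ket}[1]{\left|#1\right\rangle}
\newcommand{\bra}[1]{\left\langle#1\right|}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}

\begin{document}

\title{Quantum Inference on Bayesian Networks without Restarts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Low, Yoder, and Chuang showed that a quantum computer can sample a Bayesian
network with $n$ binary nodes and indegree at most $m$, conditioned on evidence
$e$, with an expected $\mathcal{O}(n2^mP(e)^{-1/2})$ elementary gates. We give a
short proof of this theorem that relies on no outside result. The usual route
handles the unknown value of $P(e)$ by a randomized search. If a rejected state
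is kept and the number of Grover iterates is doubled, then the rejection
probabilities telescope by the double-angle formula, and the running time
follows in two lines. All the circuits come from one standard recursion. The
sample is exact, and nothing need be known about $P(e)$.
\end{abstract}

\maketitle

\section{Introduction}
\label{sec:intro}

What should be done with a rejected sample? A classical sampler discards it and
starts again. To condition a Bayesian network on evidence $e$ in this way takes
$P(e)^{-1}$ attempts on average, which is prohibitive when the evidence is
unlikely. Low, Yoder, and Chuang \cite{LYC} showed that a quantum computer does
quadratically better, with every gate counted. For $n$ binary nodes with at most
$m$ parents each, a state encoding the network can be prepared with
$\mathcal{O}(n2^m)$ gates, and a conditional sample costs
$\mathcal{O}(n2^mP(e)^{-1/2})$ gates on average.

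Their argument imports three results: a decomposition of uniformly controlled
gates \cite{Bergholm}, a circuit for multiply controlled phase flips \cite{NC},
and amplitude amplification with unknown success probability \cite{BHMT}. The
first two have short known proofs. Only uniformly controlled \emph{rotations}
\cite{Mottonen} are needed, which Tucci had already applied to Bayesian networks
\cite{Tucci}, and these obey a simple recursion given by Shende, Bullock, and
Markov \cite{SBM}.

Most of the work lies in the third result, which supplies the speedup. Its
standard proof is that of Boyer, Brassard, H{\o}yer, and Tapp \cite{BBHT}. They
draw the number of Grover iterates at random from a growing range, evaluate a
trigonometric sum for the mean success probability, and locate the stage after
which this mean is at least $1/4$. The range must then grow by a ratio below
$4/3$, and success probabilities above $3/4$ need separate treatment. There are
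alternatives, including deterministic schedules \cite{OW} and loops that
continue after a partial measurement \cite{TGP,Mizel}. Recent developments of
the latter idea use a continuum limit, which yields sharp constants \cite{FH},
or the theory of transducers \cite{JSWW}.

Here we replace this part of the proof by one identity. We ask only whether the
evidence is correct. If it is not, we keep the state and double the number of
iterates. Writing $P(e)=\sin^2\theta$, the successive rejection probabilities
are then $\cos^2\theta,\cos^22\theta,\cos^24\theta,\dots$, and their product
collapses as in the classical formula of Vi\`ete and Euler. There is no random
choice, no averaging, and no growth ratio to tune. We never have to show that
any particular round is likely to succeed.

The closest earlier work is the search algorithm of Prabhat, Thakur, and Raina
\cite{PTR}, which already continues after failed checks through the same angles
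$2^j\theta$. They stop after a preset number of rounds and obtain success
probability at least $25/27$. We therefore claim neither the schedule nor the
circuit identities as new. Our contribution is the telescoping proof that the
untruncated loop has expected cost $\mathcal{O}(P(e)^{-1/2})$, and the resulting
short proof of the whole theorem of \cite{LYC}.

Section~\ref{sec:bn} fixes the problem, and section~\ref{sec:aa} recalls why the
Grover iterate is a rotation. The algorithm and its analysis occupy
section~\ref{sec:alg}. Section~\ref{sec:circuits} builds the circuits and adds
up their cost, arriving at the main result, Theorem~\ref{thm:main}. We close in
section~\ref{sec:conclusion}.

\section{Bayesian Networks and Q-samples}
\label{sec:bn}

A Bayesian network $\mathcal{B}$ on bits $X_1,\dots,X_n$, listed in topological
order, assigns to each $X_i$ at most $m$ parents among $X_1,\dots,X_{i-1}$,
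together with a table of conditional probabilities. It defines the distribution
\begin{equation}
\label{eq:joint}
P(x)=\prod_{i=1}^nP(x_i|\operatorname{parents}(x_i)).
\end{equation}
We are given values $e$ for a set $\mathcal{E}$ of evidence variables, and must
sample a set $\mathcal{Q}$ of other variables from
$P(\mathcal{Q}|\mathcal{E}=e)$. The probability $P(e)$ is positive but unknown.

\begin{defn}[\cite{AT}]
The q-sample of $P$ is the $n$-qubit state
$\ket{\psi_P}=\sum_x\sqrt{P(x)}\ket{x}$.
\end{defn}

Let $\hat\Pi_e$ project onto the strings that agree with $e$. Then
\begin{equation}
\label{eq:posterior}
\ket{\psi_e}=\frac{\hat\Pi_e\ket{\psi_P}}{\sqrt{P(e)}}
=\sum_x\sqrt{P(x|e)}\ket{x}
\end{equation}
is the q-sample of the conditional distribution. Reading its query qubits gives
an exact sample from $P(\mathcal{Q}|\mathcal{E}=e)$, so our task is to prepare
$\ket{\psi_e}$. Global phases are ignored throughout.

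\section{The Grover Iterate}
\label{sec:aa}

The plane rotation
$\hat R(\alpha)=\left(\begin{smallmatrix}\cos\alpha&-\sin\alpha\\
\sin\alpha&\cos\alpha\end{smallmatrix}\right)$
is reversed by either of the Pauli matrices $\hat X$ and $\hat Z$:
\begin{equation}
\label{eq:reverse}
\hat X\hat R(\alpha)\hat X=\hat Z\hat R(\alpha)\hat Z=\hat R(-\alpha).
\end{equation}

Let $\hat A$ be a circuit with $\hat A\ket{0^n}=\ket{\psi_P}$, and put
$\hat S_0=\hat I-2\ket{0^n}\bra{0^n}$ and $\hat S_e=\hat I-2\hat\Pi_e$. The
Grover iterate \cite{Grover,BHMT} is
\begin{equation}
\hat G=-\hat A\hat S_0\hat A^\dagger\hat S_e
=\big(2\ket{\psi_P}\bra{\psi_P}-\hat I\big)\hat S_e.
\end{equation}
If $P(e)<1$, write $P(e)=\sin^2\theta$ with $0<\theta<\pi/2$. Then
\begin{equation}
\label{eq:split}
\ket{\psi_P}=\cos\theta\ket{\psi_\perp}+\sin\theta\ket{\psi_e}
\end{equation}
for a unit vector $\ket{\psi_\perp}$ annihilated by $\hat\Pi_e$. On the plane
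with ordered basis $(\ket{\psi_\perp},\ket{\psi_e})$, the operator $\hat S_e$
acts as $\hat Z$, and $2\ket{\psi_P}\bra{\psi_P}-\hat I$ acts as
$\hat R(\theta)\hat Z\hat R(-\theta)$. By Eq.~\eqref{eq:reverse}, on this plane
\begin{equation}
\label{eq:rotation}
\hat G=\hat R(\theta)\hat Z\hat R(-\theta)\hat Z=\hat R(2\theta).
\end{equation}

\section{Rejection Sampling without Restarts}
\label{sec:alg}

The \emph{evidence test} is the two-outcome projective measurement that accepts
on $\hat\Pi_e$ and rejects on $\hat I-\hat\Pi_e$. Algorithm~\ref{alg} prepares
the q-sample once and repeats this test until it accepts.

\begin{algorithm}[H]
\caption{\label{alg} Sampling from $P(\mathcal{Q}|\mathcal{E}=e)$}
\begin{algorithmic}
\State Prepare $\hat A\ket{0^n}$ and set $k\leftarrow0$
\While{the evidence test rejects}
\State Apply $\hat G^{2^k}$ to the state left by the test
\State $k\leftarrow k+1$
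\EndWhile
\State Read the query qubits
\end{algorithmic}
\end{algorithm}

\begin{thm}
\label{thm:loop}
With probability one, the loop in Algorithm~\ref{alg} ends, leaving the state
$\ket{\psi_e}$. The number $N$ of applications of $\hat G$ satisfies
$\mathbb{E}[N]\le2P(e)^{-1/2}$.
\end{thm}

\begin{proof}
If $P(e)=1$ the first test accepts, so let $P(e)<1$. On the state
$\cos\phi\ket{\psi_\perp}+\sin\phi\ket{\psi_e}$ at angle $\phi$, the test rejects
with probability $\cos^2\phi$. Acceptance leaves $\ket{\psi_e}$, and rejection
resets the angle to zero. Number the tests $j=0,1,\dots$. By
Eqs.~\eqref{eq:split} and \eqref{eq:rotation}, test $j$, if reached, meets the
angle $2^j\theta$. The block $\hat G^{2^k}$ is therefore run with probability
\begin{equation}
\label{eq:viete}
f_k=\prod_{j=0}^k\cos^2(2^j\theta)
=\frac{\sin^2(2^{k+1}\theta)}{4^{k+1}\sin^2\theta}\le\frac{t^2}{4^k},
\end{equation}
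where $t=1/(2\sin\theta)$. For the second equality, multiply through by
$\sin^2\theta$ and apply $\sin\phi\cos\phi=\frac12\sin2\phi$ a total of $k+1$
times. Since $f_k\to0$, the loop ends with probability one. Using also
$f_k\le1$,
\begin{equation}
\label{eq:sum}
\mathbb{E}[N]=\sum_{k\ge0}2^kf_k
\le\sum_{2^k\le t}2^k+\sum_{2^k>t}\frac{t^2}{2^k}\le2t+2t,
\end{equation}
and $4t=2P(e)^{-1/2}$.
\end{proof}

It matters that the angle is reset to zero. The pseudocode printed in \cite{LYC}
also doubles the number of iterates, but applies them to a fresh copy of
$\ket{\psi_P}$, so round $k$ succeeds with probability
$\sin^2((2^{k+1}+1)\theta)$. When $P(e)=1/2$ this equals $1/2$ for every $k$, and
the expected number of iterates is $\sum_k2^k2^{-k}=\infty$. The bound claimed
in \cite{LYC} is nevertheless correct, since one can substitute the randomized
schedule of \cite{BHMT} that is cited there. Theorem~\ref{thm:loop} removes the
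need for that schedule.

\section{Circuits}
\label{sec:circuits}

It remains to implement $\hat A$, the two phase flips, and the evidence test. As
in \cite{LYC}, we count CNOTs and arbitrary single-qubit rotations in the
compiled circuit. We also charge one operation for each single-qubit
measurement. One kind of gate will serve for all the constructions.

\subsection{Uniformly Controlled Rotations}

Given a table of angles $\alpha:\{0,1\}^r\to\mathbb{R}$, let
\begin{equation}
\hat U_\alpha=\sum_y\ket{y}\bra{y}\otimes\hat R(\alpha(y)).
\end{equation}
This gate rotates a target qubit by the angle that $r$ control qubits select.
The proof below is the recursion of \cite[Theorem~8]{SBM}.

\begin{lem}
\label{lem:table}
The gate $\hat U_\alpha$ can be implemented with $3\cdot2^r-2$ gates and no
ancillas.
\end{lem}

\begin{proof}
For $r=0$ it is one rotation. For $r\ge1$, write $y=(z,b)$ with $b$ a single
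bit, and put $\alpha_\pm(z)=\frac12(\alpha(z,0)\pm\alpha(z,1))$. Then
$\alpha(z,b)=\alpha_+(z)+(-1)^b\alpha_-(z)$, so Eq.~\eqref{eq:reverse} gives
\begin{equation}
\hat R(\alpha(z,b))=\hat R(\alpha_+(z))\,\hat X^b\,\hat R(\alpha_-(z))\,\hat X^b.
\end{equation}
Thus $\hat U_\alpha$ consists of two CNOTs and two gates $\hat U_{\alpha_\pm}$
with $r-1$ controls. By induction its cost is
$2+2(3\cdot2^{r-1}-2)=3\cdot2^r-2$.
\end{proof}

\subsection{Preparing the Q-sample}

The preparation circuit is the one in \cite{LYC}, compiled by
Lemma~\ref{lem:table}.

\begin{thm}
\label{thm:prep}
The q-sample of $\mathcal{B}$ is prepared from $\ket{0^n}$ by a circuit $\hat A$
with at most $3n2^m$ gates and no ancillas.
\end{thm}

\begin{proof}
For $i=1,\dots,n$ in turn, apply $\hat U_\alpha$ to qubit $i$, with its parents
as controls and $\alpha(y)=\arcsin\sqrt{P(X_i=1|y)}$. Step $i$ sends
$\ket{x_1\dots x_{i-1}}\ket{0}$ to
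\[
\sum_{x_i}\sqrt{P(x_i|\operatorname{parents}(x_i))}\ket{x_1\dots x_i}.
\]
By Eq.~\eqref{eq:joint}, the final amplitude of $\ket{x}$ is $\sqrt{P(x)}$. Each
step costs at most $3\cdot2^m$ gates.
\end{proof}

\subsection{Phase Flips and the Evidence Test}

To compare qubits with a fixed string we use the familiar ladder of ancillas
\cite{NC}, with rotations standing in for Toffoli gates as in \cite{Barenco}.

\begin{lem}
\label{lem:test}
Let $\hat\Pi$ project onto the strings in which $r$ specified qubits read
$c_1,\dots,c_r$. The phase flip $\hat I-2\hat\Pi$ and the measurement
$\{\hat\Pi,\hat I-\hat\Pi\}$ each take at most $20r+1$ operations, using $r+1$
ancillas that begin and end in $\ket{0}$.
\end{lem}

\begin{proof}
Call the ancillas $a_0,\dots,a_r$. For $j=1,\dots,r$, rotate $a_j$ by the angle
$0$ if $a_{j-1}=0$ and the $j$th specified qubit reads $c_j$, and by $\pi/2$
otherwise. Each step has two controls, so by Lemma~\ref{lem:table} the whole
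circuit $\hat C$ has $10r$ gates. Since $\hat R(\pi/2)\ket{0}=\ket{1}$, it maps
$\ket{x}\ket{0^{r+1}}$ to a basis state in which $a_r=0$ exactly when all $r$
qubits match. By linearity, for every state $\ket{\varphi}$ of the $n$ data
qubits,
\[
\hat C^\dagger\big(\ket{0}\bra{0}\big)_{a_r}\hat C\ket{\varphi}\ket{0^{r+1}}
=\big(\hat\Pi\ket{\varphi}\big)\ket{0^{r+1}}.
\]
Hence measuring $a_r$ between $\hat C$ and $\hat C^\dagger$ performs the
measurement. Applying $\hat I-2\ket{0}\bra{0}$ to $a_r$ instead performs the
phase flip.
\end{proof}

\subsection{Total Cost}

Lemma~\ref{lem:test} provides $\hat S_0$, $\hat S_e$, and the evidence test, all
with $r\le n$ and on the same ancillas. Table~\ref{tab} collects the counts.

\begin{table}[h]
\centering
\begin{tabular}{l|c|l}
Component & Operations & Source\\ \hline
$\hat A$, $\hat A^\dagger$ & $3n2^m$ & Theorem~\ref{thm:prep}\\
$\hat S_0$, $\hat S_e$, evidence test & $20n+1$ & Lemma~\ref{lem:test}\\
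$\hat G$ & $6n2^m+40n+2$ & both
\end{tabular}
\caption{\label{tab} Upper bounds on the cost of each component of
Algorithm~\ref{alg}.}
\end{table}

\begin{thm}[Low, Yoder, and Chuang]
\label{thm:main}
Let $\mathcal{B}$ be a Bayesian network with $n$ binary nodes and indegree at
most $m$, and let $P(e)>0$. Without knowledge of $P(e)$, an exact sample from
$P(\mathcal{Q}|\mathcal{E}=e)$ can be produced on $\mathcal{O}(n)$ qubits with an
expected $\mathcal{O}(n2^mP(e)^{-1/2})$ operations.
\end{thm}

\begin{proof}
Run Algorithm~\ref{alg} on $n$ data qubits and $n+1$ ancillas. Its output is
correct by Theorem~\ref{thm:loop} and Eq.~\eqref{eq:posterior}. It uses one
preparation, $N$ iterates, at most $N+1$ tests, and one readout. Each of these
costs $\mathcal{O}(n2^m)$ operations, and $\mathbb{E}[N+1]\le3P(e)^{-1/2}$.
\end{proof}

The proof is complete, but one practical difference from \cite{LYC} deserves
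comment: Algorithm~\ref{alg} keeps the data coherent while an ancilla is
measured. This can be avoided at the same asymptotic cost. Begin round $k$ from
a fresh $\ket{\psi_P}$ and run the evidence test, but in place of measuring
$a_r$, copy it to a spare qubit and, if $a_r=0$, copy the bits of $x$ as well.
By Lemma~\ref{lem:table} this takes $\mathcal{O}(n)$ gates. Now apply
$\hat G^{2^k}$ and measure everything. If the saved bit is $0$, the saved string
is a conditional sample. Otherwise the data were in $\ket{\psi_\perp}$ before
the iterates, and we accept the measured string if it agrees with $e$. Round $k$
fails with probability $\cos^2\theta\cos^2(2^{k+1}\theta)$, so each round
$k\ge1$ is reached with probability at most $f_k$. The bound in
Eq.~\eqref{eq:sum} grows by at most one.

\section{Conclusion}
\label{sec:conclusion}

The square-root speedup for rejection sampling on Bayesian networks rests on two
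elementary facts. A reflection reverses a rotation, which gives both the Grover
iterate and the circuits. The double-angle formula gives the running time. The
second fact applies because a rejected state lies at angle exactly zero, so that
doubling the number of iterates exactly doubles the angle.

Theorem~\ref{thm:loop} uses nothing about the network, and so applies to any
instance of amplitude amplification in which the target subspace can be tested.
We have not tried to optimize its constant. The weakly measured loops of
\cite{FH} reach about $1.01P(e)^{-1/2}$ iterates as $P(e)\to0$, and it would be
interesting to know whether a schedule that efficient admits an equally short
analysis.

\end{document}
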